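\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newcommand{\order}{{\rm O}}
\newcommand{\lca}{{\rm lca}}
\newcommand{\real}{{\mathbb R}}
\newcommand{\zahl}{{\mathbb Z}}
\newcommand{\natu}{{\mathbb N}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks[1]

\begin{document}
\title[Tractable Admissible Objective Functions]{Characterizing the Tractable Admissible Objective Functions for Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An objective function for hierarchical clustering is admissible, in the sense of Cohen-Addad et al.~[J.~ACM 2019], if on every perfectly hierarchical input its optimal trees are exactly the trees that display the hierarchy. Admissibility has been characterized for the sum-type family, which contains the NP-hard objective function of Dasgupta~[STOC 2016], and for the max-type family of Ando and Tsukuba~[arXiv 2026]. Both families are parametrized by a scaling function of the cluster sizes. We ask whether some choice of the scaling function makes exact minimization easy.
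\par
We answer this question for all scaling functions, with no assumption on their growth or computability. We find a previously overlooked class of admissible max-type objective functions, those with a negative scaling function, and describe it explicitly. On every input, their minimizers are exactly the single-linkage trees, so one can be found in quadratic time. Every other admissible max-type objective function is strongly NP-hard to minimize. So is every admissible sum-type objective function, and every admissible objective function based on minimum intercluster similarity. We also show that the tractable scaling functions are exactly those that are admissible for all linkages at once.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
Hierarchical clustering organizes a finite data set $X$ by dividing it repeatedly into two parts. The input is a \emph{similarity matrix}, that is, a symmetric function $M\colon X\times X\to\real_+$, whose diagonal plays no role. The output is a \emph{cluster tree}, that is, a rooted binary tree $T$ with leaf set $X$. The set $L(T_v)$ of leaves at or below a node $v$ is a \emph{cluster} of $T$. We write $V^\circ$ for the set of internal nodes. For $v\in V^\circ$, the clusters of the two children of $v$ are denoted by $A_v$ and $B_v$, and their sizes by $a_v$ and $b_v$.
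\par
Dasgupta~\cite{Dasgupta16} proposed to choose the cluster tree by minimizing an objective function. His function, and the later ones that concern us, have the form
\begin{align}\label{eq:Gamma}
\Gamma(T;M)=\sum_{v\in V^\circ}S_M(A_v,B_v)\cdot g(a_v,b_v).
\end{align}
Here $S_M(A,B)$ measures the similarity between two disjoint sets, and the \emph{scaling function} $g\colon\natu\times\natu\to\real$ is symmetric, where $\natu=\{1,2,\dots\}$. We say that $\Gamma$ is of \emph{sum-type}, \emph{max-type} or \emph{min-type} if $S_M(A,B)$ is, respectively,
\begin{gather*}
H_M(A,B)=\sum_{x\in A,\,y\in B}M(x,y),\\
K_M(A,B)=\max_{x\in A,\,y\in B}M(x,y),\qquad
N_M(A,B)=\min_{x\in A,\,y\in B}M(x,y).
\end{gather*}
Since a factor $1/(ab)$ can be absorbed into $g$, the three types correspond to the similarity measures of average, single and complete linkage. Dasgupta's function is of sum-type with $g(a,b)=a+b$. He proved that it is NP-hard to minimize, and H{\o}gemo et al.~\cite{HPT} extended this to matrices with entries in $\{0,1\}$. Much of the subsequent work concerns approximation; see, for example,~\cite{CC,CKMM}.
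\par
Cohen-Addad et al.~\cite{CKMM} gave a criterion for an objective function to be reasonable. A cluster tree $T$ is a \emph{generating tree} of $M$ if there is a function $h\colon V^\circ\to\real_+$ with the following properties:
\begin{enumerate}[{\rm (i)}]
\item $h$ is \emph{monotone}, that is, it does not decrease from a node to its children;
\item $M(x,y)=h(\lca_T(x,y))$ whenever $x\neq y$, where $\lca_T$ is the lowest common ancestor.
\end{enumerate}
We call $\Gamma$ \emph{admissible} if, for every finite $X$ and every $M$ on $X$ that has a generating tree, the optimal trees and the generating trees coincide. Cohen-Addad et al.\ characterized the admissible sum-type objective functions. Ando and Tsukuba~\cite{AT} introduced the max-type family, characterized its admissible members, and left the complexity of minimizing them open.
\par
Both characterizations leave infinitely many degrees of freedom in $g$. This suggests the following question. \emph{Can the scaling function be chosen so that the objective function is admissible and can also be minimized exactly in polynomial time?}
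\par
We give a complete answer. Recall that single linkage starts from the singletons and repeatedly merges two current clusters $A,B$ for which $K_M(A,B)$ is largest. A \emph{single-linkage tree} of $M$ is a tree obtained in this way under some breaking of ties.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an admissible objective function of sum-type, max-type or min-type, with scaling function $g$.
\begin{enumerate}[{\rm (i)}]
\item If $\Gamma$ is of max-type and $g$ is negative everywhere, then for every similarity matrix $M$ the optimal trees are exactly the single-linkage trees of $M$. One of them can be found in $\order(|X|^2)$ time.
\item In every other case, finding an optimal tree is strongly NP-hard.
\end{enumerate}
The scaling functions that occur in {\rm (i)} are exactly the functions
\begin{align}\label{eq:phi}
g(a,b)=\varphi(a+b)-\varphi(a)-\varphi(b),
\end{align}
where $\varphi\colon\natu\to\real$ is positive, strictly decreasing and strictly convex.
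\end{theorem}

For example, $\varphi(n)=1/n$ gives the admissible objective function
\begin{align}\label{eq:example}
\Gamma(T;M)=-\sum_{v\in V^\circ}K_M(A_v,B_v)\left(\frac1{a_v}+\frac1{b_v}-\frac1{a_v+b_v}\right),
\end{align}
whose minimizers are the single-linkage trees. Unless ${\rm P}={\rm NP}$, single linkage is the only polynomial-time method that always minimizes an admissible objective function of one of the three types. The class in (i) appears to have been overlooked: the proof of~\cite[Theorem~3.1]{AT} asserts that the conditions for max-type admissibility force $g>0$, and \eqref{eq:example} shows that they do not. The characterization itself is correct, and we include a proof that is valid for either sign.
\par
In (ii), the function $g$ is fixed and the input is $M$. From an instance of an NP-complete problem, each of our reductions builds one matrix with polynomially bounded integer entries, and reads the answer off any optimal tree. The reductions never evaluate $g$. Thus $g$ may grow arbitrarily fast, and it need not even be computable.
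\par
Apart from Dasgupta's function, the only case of (ii) that we know from earlier work is the max-type function with $g(a,b)=ab$. On the adjacency matrix of a graph, its optimal value is the least number of edges of a cograph containing that graph, so hardness follows from El-Mallah and Colbourn~\cite{EC} by complementation. The work closest to (i) is that of Roch~\cite{Roch}. In our notation, he takes $g\equiv-1$ and any $S$ with $N\le S\le K$, proves that the generating trees are among the minimizers, and interprets the classical linkage methods as greedy algorithms for these functions. His max-type function is not admissible: on three points with a single nonzero similarity, it gives all trees the same value. Our proof of (i) also draws on the classical fact that single linkage computes the subdominant ultrametric~\cite{JS}.
\par
Section~\ref{sec:sum} proves hardness for the sum-type family. Section~\ref{sec:max} establishes the dichotomy for the max-type family. Section~\ref{sec:other} treats the min-type family and shows that the functions~\eqref{eq:phi} are admissible for every linkage. Section~\ref{sec:conclusion} lists some remaining questions.

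%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity of Admissible Sum-Type Objective Functions}\label{sec:sum}
This section gives a single reduction that works for all admissible sum-type objective functions. We first show that one additional point can force every optimal tree to be a caterpillar. We then encode edge coloring in the order of its leaves.

\subsection{Forcing a Caterpillar}
Our starting point is the following characterization.

\begin{proposition}[Cohen-Addad et al.~\cite{CKMM}]\label{prop:CKMM}
A sum-type objective function with scaling function $g$ is admissible if and only if
\begin{enumerate}[{\rm (i)}]
\item for each $n$, all cluster trees on $n$ points have the same value when $M\equiv1$, and
\item $g(a+1,b)>g(a,b)$ for all $a,b\in\natu$.
\end{enumerate}
\end{proposition}

For the rest of this section, $\Gamma$ is an admissible sum-type objective function and $u_i=g(i,1)$. By Proposition~\ref{prop:CKMM}, we have $u_1<u_2<\cdots$, and $u_1$ is the least value of $g$. The next lemma compares attaching $b$ points to a cluster all at once with attaching them one at a time.

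\begin{lemma}\label{lem:one-by-one}
For all $a\ge1$ and $b\ge2$,
\begin{align}\label{eq:one-by-one}
b\,g(a,b)-\sum_{i=0}^{b-1}u_{a+i}\ \ge\ \frac{u_{a+b-1}-u_1}{a}.
\end{align}
\end{lemma}
\begin{proof}
Let $F(n)$ be the common value in Proposition~\ref{prop:CKMM}(i), so that $F(1)=0$. A tree whose root separates $a$ points from $b$ points shows that
\[
ab\,g(a,b)=F(a+b)-F(a)-F(b)\qquad(a,b\in\natu).
\]
In particular, $F(i+1)-F(i)=iu_i$. Hence
\[
ab\,g(a,b)=\sum_{i=0}^{b-1}(a+i)u_{a+i}-\sum_{i=1}^{b-1}iu_i
=a\sum_{i=0}^{b-1}u_{a+i}+\sum_{i=1}^{b-1}i(u_{a+i}-u_i).
\]
Since the sequence $(u_i)$ is increasing, the last sum is at least
\[
\sum_{i=1}^{b-2}(u_{i+1}-u_i)+(u_{a+b-1}-u_{b-1})=u_{a+b-1}-u_1.
\]
Dividing by $a$ gives~\eqref{eq:one-by-one}.
\end{proof}

Let $X=Y\cup\{o\}$, where $o\notin Y$ and $|Y|=m$. For an ordering $\sigma=(y_1,\dots,y_m)$ of $Y$, the \emph{caterpillar} $T_\sigma$ is the cluster tree whose nonsingleton clusters are $\{o,y_1,\dots,y_k\}$ for $k=1,\dots,m$.

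\begin{lemma}\label{lem:caterpillar}
Suppose that $M(o,y)=m^3$ for all $y\in Y$ and that $0\le M(y,z)\le1$ for all distinct $y,z\in Y$. Then every optimal tree is a caterpillar $T_\sigma$.
\end{lemma}
\begin{proof}
In $\Gamma(T;M)$, the similarity $M(x,y)$ has the coefficient $g(a_v,b_v)$, where $v=\lca_T(x,y)$. Suppose that $T$ is not of the form $T_\sigma$. Then some node has child clusters $A$ and $B$ with $o\in A$ and $|B|\ge2$. Put $a=|A|$, $b=|B|$ and $D=u_{a+b-1}-u_1>0$.
\par
We form a random tree $T'$ by rebuilding the subtree on $A\cup B$. Keep the subtree on $A$, and attach the points of $B$ above it one at a time, in a uniformly random order. Only two kinds of coefficients can change.
\par
First, let $x\in A$ and $y\in B$. The old coefficient is $g(a,b)$, and the new one has expectation $\frac1b\sum_{i=0}^{b-1}u_{a+i}$. By Lemma~\ref{lem:one-by-one}, the expected decrease is at least $D/(ab)$. Thus no such pair raises the expected value, and the $b$ pairs with $x=o$ together lower it by at least $m^3D/a$.
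\par
Second, let $x,y\in B$. The old coefficient is at least $u_1$, and the new one is at most $u_{a+b-1}$. Each such pair therefore raises the value by at most $D$.
\par
As $a,b\le m$, we obtain
\[
{\mathbb E}\,\Gamma(T';M)-\Gamma(T;M)\le D\left(\binom b2-\frac{m^3}{a}\right)<0,
\]
and so $T$ is not optimal.
\end{proof}

The gain and the loss in this proof are both multiples of $D$. This is why the weight $m^3$ suffices however $g$ grows.

\subsection{NP-Hardness}
We use Holyer's theorem~\cite{Holyer}: it is NP-complete to decide whether a simple cubic graph is $3$-edge-colorable, that is, whether its edge set can be partitioned into three perfect matchings.

\begin{theorem}\label{thm:sum}
For every admissible sum-type objective function, finding an optimal tree is strongly NP-hard.
\end{theorem}
\begin{proof}
Let $G=(U,E)$ be a simple cubic graph with $2q$ vertices and $m=3q$ edges. Let $Y=E$ and $X=Y\cup\{o\}$. Set $M(o,e)=m^3$ for $e\in E$. For distinct $e,f\in E$, set $M(e,f)=0$ if they share an endpoint and $M(e,f)=1$ otherwise. By Lemma~\ref{lem:caterpillar}, only caterpillars need to be compared.
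\par
Given an ordering $\sigma=(e_1,\dots,e_m)$, let $d_k(x)$ be the number of edges among $e_1,\dots,e_k$ incident with $x\in U$. The number of pairs among these $k$ edges that share an endpoint is
\[
c_k=\sum_{x\in U}\binom{d_k(x)}2 .
\]
In $T_\sigma$, the point $e_k$ is attached to a cluster of size $k$. Summation by parts, with $c_0=0$, gives
\begin{align}\label{eq:caterpillar-cost}
\Gamma(T_\sigma;M)=\sum_{k=1}^m u_k\bigl(m^3+k-1-(c_k-c_{k-1})\bigr)
=C+\sum_{k=1}^{m-1}(u_{k+1}-u_k)\,c_k,
\end{align}
where $C$ does not depend on $\sigma$, because $c_m=3|U|$.
\par
Let $c_k^*$ be the minimum of $\sum_{x\in U}\binom{d(x)}2$ over all nonnegative integer vectors $d$ with sum $2k$. By strict convexity, it is attained exactly when the entries of $d$ differ by at most one. Clearly $c_k\ge c_k^*$ for every ordering.
\par
Suppose that $G$ is $3$-edge-colorable. Listing the three perfect matchings one after another gives an ordering with $c_k=c_k^*$ for all $k$. The coefficients $u_{k+1}-u_k$ in~\eqref{eq:caterpillar-cost} are positive, so every optimal ordering has $c_k=c_k^*$ for all $k<m$. Taking $k=q$ and $k=2q$, we get $d_q\equiv1$ and $d_{2q}\equiv2$. Hence the first, middle and last $q$ edges of every optimal ordering are perfect matchings.
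\par
If $G$ is not $3$-edge-colorable, no ordering has this property. Thus any optimal tree decides whether $G$ is $3$-edge-colorable.
\end{proof}

For Dasgupta's function, \eqref{eq:caterpillar-cost} is, up to a constant, the min sum vertex cover objective~\cite{FLT} of the line graph of $G$ with the order reversed. Edge colorings are useful here because they minimize all terms of~\eqref{eq:caterpillar-cost} simultaneously.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity of Admissible Max-Type Objective Functions}\label{sec:max}
We now divide the admissible max-type objective functions into two classes according to the sign of $g$. We show that single linkage solves the first class and that the second is NP-hard.

\subsection{The Sign of the Scaling Function}\label{subsec:sign}
The next proposition restates~\cite[Theorem~3.1]{AT}. Condition (M1) says that all trees on $n$ points have the same value $F(n)$ when $M\equiv1$. In~\cite{AT}, conditions (M2) and (M3) are written as one inequality in which one variable may vanish. Since the proof given there uses $g>0$, we supply another in Appendix~\ref{app:proofs}.

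\begin{proposition}[Ando and Tsukuba~\cite{AT}]\label{prop:AT}
A max-type objective function with scaling function $g$ is admissible if and only if the following conditions hold:
\begin{enumerate}
\item[{\rm (M1)}] there is a function $F\colon\zahl_+\to\real$ with $F(0)=F(1)=0$ such that $g(a,b)=F(a+b)-F(a)-F(b)$ for all $a,b\in\natu$;
\item[{\rm (M2)}] $g(a+1,b)>g(a,b)$ for all $a,b\in\natu$;
\item[{\rm (M3)}] $g(a+c,b+d)>g(a,b)+g(c,d)$ for all $a,b,c,d\in\natu$.
\end{enumerate}
\end{proposition}

Both that proof and our reduction rely on the following lemma. For a partition $\pi$ of $X$, let $J_\pi(x,y)$ be $1$ if $x$ and $y$ lie in the same block, and $0$ otherwise. A cluster tree \emph{respects} $\pi$ if every block of $\pi$ is one of its clusters.

\begin{lemma}\label{lem:partition}
Let $\Gamma$ be a max-type objective function satisfying {\rm (M1)--(M3)}. For every $s\in\natu$ there is $\eta_s>0$ such that the following holds for every finite set $X$ and every partition $\pi$ of $X$ into blocks of size at most $s$. The difference
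\begin{align}\label{eq:excess}
\Gamma(T;J_\pi)-\sum_{P\in\pi}F(|P|)
\end{align}
is zero if $T$ respects $\pi$, and is at least $\eta_s$ otherwise.
\end{lemma}
\begin{proof}
Let $\eta_s$ be the least difference between the two sides of (M2) or (M3) over all $a,b,c,d\le s$. For $v\in V^\circ$, let $I_v$ be the set of blocks that meet both $A_v$ and $B_v$. For a fixed block $P$, the terms
\[
F(|P\cap L(T_v)|)-F(|P\cap A_v|)-F(|P\cap B_v|)\qquad(v\in V^\circ)
\]
telescope to $F(|P|)$. Such a term is $g(|P\cap A_v|,|P\cap B_v|)$ if $P\in I_v$, and is zero otherwise. Moreover, $K_{J_\pi}(A_v,B_v)=1$ exactly when $I_v\ne\emptyset$. Therefore~\eqref{eq:excess} is the sum, over all $v$ with $I_v\neq\emptyset$, of
\begin{align}\label{eq:ev}
\varepsilon_v=g(a_v,b_v)-\sum_{P\in I_v}g(|P\cap A_v|,|P\cap B_v|).
\end{align}
\par
Fix such a node $v$, and let $(p_1,q_1),\dots,(p_k,q_k)$ be the pairs of sizes in the last sum. If $k\ge2$, then (M2) and (M3) give
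\[
g(a_v,b_v)\ge g\Bigl(\sum_ip_i,\sum_iq_i\Bigr)\ge g(p_1+p_2,q_1+q_2)+\sum_{i\ge3}g(p_i,q_i),
\]
so $\varepsilon_v\ge\eta_s$. If $k=1$ and $(a_v,b_v)\ne(p_1,q_1)$, then $\varepsilon_v\ge\eta_s$ by (M2) and symmetry. In the remaining case, $L(T_v)$ lies inside a block and $\varepsilon_v=0$.
\par
If $T$ respects $\pi$ and $P\in I_v$, then the cluster $P$ meets both $A_v$ and $B_v$, and hence contains $L(T_v)$. Thus every $\varepsilon_v$ is zero. If some block $P$ is not a cluster, let $v$ be the lowest common ancestor of its points. Then $P\in I_v$ and $P\subsetneq L(T_v)$, so $\varepsilon_v\ge\eta_s$.
\end{proof}

We call $g$ \emph{negative} if all its values are negative. If $g$ satisfies (M2) and is not negative, then
\begin{align}\label{eq:eventually}
\text{there is $s\in\natu$ such that $g(a,b)>0$ for all $a,b\ge s$.}
\end{align}
Such a function may still take both signs. For instance, $g(a,b)=\lambda ab+\mu$ satisfies (M1)--(M3) exactly when $\lambda>0$ and $\mu<2\lambda$. (The quadratic classification in~\cite[Theorem~3.4]{AT} tacitly takes the constant term to be zero.) No polynomial satisfying (M2) is negative, so the following class cannot be found by considering polynomials.

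\begin{proposition}\label{prop:negative}
A function $g$ is negative and satisfies {\rm (M1)--(M3)} if and only if it has the form~\eqref{eq:phi} with $\varphi$ positive, strictly decreasing and strictly convex.
\end{proposition}
\begin{proof}
Write $\Delta\varphi(n)=\varphi(n+1)-\varphi(n)$. Strict convexity means that $\Delta\varphi$ is strictly increasing.
\par
\noindent[The ``if'' part:] We have $g(a,b)<-\varphi(b)<0$. Condition (M1) holds with $F(n)=\varphi(n)-n\varphi(1)$ for $n\ge1$. Condition (M2) holds because
\[
g(a+1,b)-g(a,b)=\Delta\varphi(a+b)-\Delta\varphi(a)>0.
\]
Finally, $g(a+c,b+d)>g(a,b)>g(a,b)+g(c,d)$, which is (M3).
\par
\noindent[The ``only if'' part:] The sequence $g(n,1)=F(n+1)-F(n)$ is negative and strictly increasing, so it has a limit $\ell$. Put $\varphi(n)=F(n)-\ell n$. Then~\eqref{eq:phi} holds, and $\Delta\varphi(n)=g(n,1)-\ell$ increases strictly to $0$. Hence $\varphi$ is strictly decreasing and strictly convex. For fixed $b$, we have $g(a,b)\to-\varphi(b)$ as $a\to\infty$, so $\varphi(b)\ge0$. A nonnegative, strictly decreasing sequence is positive.
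\end{proof}

\subsection{Negative Scaling Functions and Single Linkage}
We need a standard description of single-linkage trees. We include its proof because ties matter here.

\begin{lemma}\label{lem:SL}
A cluster tree $T$ is a single-linkage tree of $M$ if and only if the function $h(v)=K_M(A_v,B_v)$ on $V^\circ$ is monotone.
\end{lemma}
\begin{proof}
When single linkage creates $v$, the number $h(v)$ is the largest similarity between points in different current clusters. This quantity never increases during the algorithm, and a node is created after its children. Hence $h$ is monotone.
\par
Conversely, let $h$ be monotone. Perform the merges of $T$ in order of nonincreasing $h$, taking deeper nodes first in case of ties. Every node then comes after its children. When $v$ is reached, two points $x,y$ in different current clusters have a lowest common ancestor $v'$ that has not yet been created. Thus $M(x,y)\le h(v')\le h(v)$, and single linkage may merge $A_v$ and $B_v$.
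\end{proof}

\begin{theorem}\label{thm:SL}
For an admissible max-type objective function $\Gamma$ with scaling function $g$, the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $g$ is negative;
\item for every $M$, the optimal trees are exactly the single-linkage trees of $M$;
\item for every $M$, some single-linkage tree of $M$ is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that (i) implies (ii). Let $T_0$ be a single-linkage tree of $M$. For distinct $x,y$, define
\[
M^*(x,y)=K_M(A_v,B_v),\qquad\text{where } v=\lca_{T_0}(x,y).
\]
Then $M^*\ge M$ and $\Gamma(T_0;M^*)=\Gamma(T_0;M)$. By Lemma~\ref{lem:SL}, $T_0$ is a generating tree of $M^*$. For every cluster tree $T$, we therefore have
\begin{align}\label{eq:chain}
\Gamma(T;M)\ge\Gamma(T;M^*)\ge\Gamma(T_0;M^*)=\Gamma(T_0;M).
\end{align}
The first inequality holds term by term since $g$ is negative, and the second holds by admissibility. Hence $T_0$ is optimal.
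\par
If $T$ is optimal, then equality holds throughout~\eqref{eq:chain}. The first equality gives $K_M(A_v,B_v)=K_{M^*}(A_v,B_v)$ at every internal node of $T$. By the second, $T$ is a generating tree of $M^*$, so $v\mapsto K_{M^*}(A_v,B_v)$ is monotone. Lemma~\ref{lem:SL} now shows that $T$ is a single-linkage tree of $M$.
\par
Clearly (ii) implies (iii). Finally, suppose that (i) fails, and take $s$ as in~\eqref{eq:eventually}. Let $X$ be the disjoint union of $P$, $Q$ and $\{o\}$, where $|P|=|Q|=s$. Let $M$ be $0$ between $P$ and $Q$, and $1$ elsewhere. The root of any tree separates $o$ from some point, so $K_M=1$ at the root. By Lemma~\ref{lem:SL}, a single-linkage tree has $K_M=1$ at every internal node, and its value is $F(2s+1)$. A tree that first splits off $o$ and then separates $P$ from $Q$ has the smaller value $F(2s+1)-g(s,s)$. Thus (iii) fails.
\end{proof}

A single-linkage tree can be computed in $\order(|X|^2)$ time~\cite{Sibson}. Together with Propositions~\ref{prop:AT} and~\ref{prop:negative}, this proves part (i) and the last assertion of Theorem~\ref{thm:main}.

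\subsection{NP-Hardness for the Other Scaling Functions}
The main step is the hardness of an auxiliary maximization problem, which will be used again in Section~\ref{sec:other}. For a symmetric function $\gamma$ on $\natu\times\natu$, a similarity matrix $w$ on a set $Y$ and a cluster tree $T$ on $Y$, let
\begin{align}\label{eq:W}
W(T;w)=\sum_{v\in V^\circ}N_w(A_v,B_v)\cdot\gamma(a_v,b_v).
\end{align}

\begin{proposition}\label{prop:packing}
Let $\gamma$ be any symmetric function with positive values. Then finding a tree that maximizes $W(T;w)$ is NP-hard. This holds even if $w$ has zero diagonal, integer entries of size $\order(|Y|)$, and at most eight nonzero entries in each row.
\end{proposition}
\begin{proof}
We reduce from computing the independence number $\alpha(G)$ of a graph $G=(U,E)$ of maximum degree at most three, which is NP-hard~\cite{GJS}. Put
\[
\rho_2=\frac{\gamma(1,1)}2,\qquad\rho_3=\frac{\gamma(1,2)}3,\qquad\rho=\max\{\rho_2,\rho_3\}.
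\]
Let $r=2$ if $\rho_2\ge\rho_3$, and let $r=3$ otherwise.
\par\smallskip
\noindent[The construction:] A \emph{hexagon} is a cycle with six points, labeled $1,\dots,6$ in cyclic order. It has two \emph{outer ports} $\{1,\dots,r\}$ and $\{r+1,\dots,2r\}$, and one \emph{middle port} $\{2,\dots,r+1\}$. The outer ports are disjoint, and each meets the middle port.
\par
Take disjoint hexagons $Z_x,Z_x'$ for each $x\in U$ and $Z_e$ for each $e\in E$. Let $Y$ be the set of all their points. We designate certain pairs of ports as \emph{links}.
\begin{itemize}
\item For $x\in U$, the link $\ell_x$ consists of the middle ports of $Z_x$ and $Z_x'$.
\item For $e\in E$, name its endpoints $x$ and $y$ in either order. The link $\ell_{x,e}$ consists of an outer port of $Z_x$ or $Z_x'$ and the middle port of $Z_e$. The link $\ell_{y,e}$ consists of an outer port of $Z_y$ or $Z_y'$ and an outer port of $Z_e$.
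\end{itemize}
Each vertex of $G$ has four outer ports available, so we can arrange that no port belongs to two links. Any two hexagons are joined by at most one link.
\par
Two distinct links \emph{conflict} if a port of one meets a port of the other. The graph $G'$ of conflicts is obtained from $G$ by replacing each edge $e=\{x,y\}$ with the path $\ell_x,\ell_{x,e},\ell_{y,e},\ell_y$. As observed by Poljak~\cite{Poljak},
\begin{align}\label{eq:Poljak}
\alpha(G')=\alpha(G)+|E|.
\end{align}
Indeed, an independent set of $G$ can be extended by one inner vertex of each path. Conversely, an independent set of $G'$ has at most one inner vertex of each path, and whenever it contains both ends of a path, one end can be exchanged for its neighbor on that path.
\par
Let $R_0$ be the union of the hexagons. Let $R_1$ be obtained from $R_0$ by adding, for each link, all edges between its two ports. A point lies in at most two ports, so $R_1$ has maximum degree at most $2+2r\le8$. Let $w_i$ be the adjacency matrix of $R_i$, and set $w=\Lambda w_0+w_1$, where $\Lambda>0$ is chosen below. Since $R_0\subseteq R_1$, we have $N_w=\Lambda N_{w_0}+N_{w_1}$, and hence
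\begin{align}\label{eq:W01}
W(T;w)=\Lambda\,W(T;w_0)+W(T;w_1).
\end{align}
A node $v$ contributes to $W(T;w_i)$ exactly when all pairs in $A_v\times B_v$ are edges of $R_i$. We then call $v$ \emph{$R_i$-complete}.
\par\smallskip
\noindent[The first term:] An $R_0$-complete node either separates the two ends of an edge of a hexagon, or separates a point from its two neighbors on its hexagon. We call the cluster of such a node a \emph{tile}. Neither of its child clusters contains an edge of $R_1$. Hence no $R_1$-complete node lies strictly below it, and in particular the tiles of $T$ are pairwise disjoint.
\par
A tile with $k$ points contributes $k\rho_k$ to $W(T;w_0)$. Thus $W(T;w_0)\le\rho|Y|$. We call $T$ \emph{tight} if equality holds. In a tight tree, the tiles partition $Y$ and each tile size $k$ satisfies $\rho_k=\rho$, so each tile has at least $r$ points. Tight trees exist, since every hexagon can be partitioned into paths with $r$ points. If $T$ is not tight, then $W(T;w_0)\le\rho|Y|-\eta$, where $\eta$ is the least positive number among $\rho$, $\rho-\rho_2$ and $\rho-\rho_3$.
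\par
By the degree bound, $0\le W(T;w_1)\le\kappa|Y|$, where $\kappa=\max_{a,b\le8}\gamma(a,b)$. Fix an integer $c>\kappa/\eta$ and put $\Lambda=c|Y|$. By~\eqref{eq:W01}, every maximizer is tight.
\par\smallskip
\noindent[The second term:] Let $T$ be tight, and let $v$ be an $R_1$-complete node whose cluster is not a tile. Its cluster is not contained in a tile either, so $A_v$ and $B_v$ are unions of tiles. Take any tiles $Q\subseteq A_v$ and $Q'\subseteq B_v$. They are completely joined in $R_1$ and have at least two points each. A hexagon contains no cycle of length four, so they lie in different hexagons. Consequently they are contained in the two ports of the unique link joining these hexagons. Having at least $r$ points, they are equal to these ports. Since no port belongs to two links, each of $Q,Q'$ determines the other. Therefore $A_v=Q$ and $B_v=Q'$.
\par
Say that $T$ \emph{realizes} a link if the link equals $\{A_v,B_v\}$ for some node $v$. Such a node is $R_1$-complete and its cluster is not a tile. If $k(T)$ denotes the number of realized links, we conclude that every tight tree satisfies
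\begin{align}\label{eq:W1}
W(T;w_1)=\rho|Y|+\gamma(r,r)\,k(T).
\end{align}
The ports of the realized links are distinct tiles and hence are disjoint. Thus $k(T)\le\alpha(G')$.
\par
Conversely, let $I$ be a maximum independent set of $G'$. In each hexagon, the links in $I$ use either only outer ports or only the middle port. In both cases, the used ports extend to a partition of the hexagon into paths with $r$ points. Make each of these paths a tile, merge the two ports of each link in $I$, and complete the tree arbitrarily. The result is a tight tree that realizes all links in $I$.
\par
By~\eqref{eq:Poljak}, \eqref{eq:W01} and~\eqref{eq:W1}, every maximizer $T$ satisfies $k(T)=\alpha(G)+|E|$, and $k(T)$ can be read off $T$. The construction depends on $\gamma$ only through the fixed integers $r$ and $c$, so it takes polynomial time.
\end{proof}

To transfer this result to a max-type objective function, we subtract $w$ from a constant. We also replace each point by a block of $s$ points, so that the negative values of $g$, if any, do not affect the comparison.

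\begin{theorem}\label{thm:max-hard}
Let $\Gamma$ be an admissible max-type objective function whose scaling function $g$ is not negative. Then finding an optimal tree is strongly NP-hard.
\end{theorem}
\begin{proof}
Take $s$ as in~\eqref{eq:eventually}. The function $\gamma(a,b)=g(sa,sb)$ is positive. Let $w$ be an instance on $Y$ as in Proposition~\ref{prop:packing}, and let $p\ge1$ be its largest entry. Put $X=Y\times\{1,\dots,s\}$ and $n=|X|$, and let $\pi$ be the partition of $X$ into the blocks $\{y\}\times\{1,\dots,s\}$. Define
\[
\hat w\bigl((y,i),(z,j)\bigr)=w(y,z),\qquad M=p-\hat w+\Lambda'J_\pi,
\]
where $\Lambda'>0$ is chosen below. For disjoint nonempty sets $A,B\subseteq X$,
\[
K_M(A,B)=p-N_{\hat w}(A,B)+\Lambda'K_{J_\pi}(A,B).
\]
Indeed, if some block meets both $A$ and $B$, then both sides equal $p+\Lambda'$, and otherwise $J_\pi$ vanishes on $A\times B$. Using (M1), we obtain
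\begin{align}\label{eq:blowup}
\Gamma(T;M)=pF(n)-\hat W(T)+\Lambda'\,\Gamma(T;J_\pi),
\end{align}
where $\hat W(T)=\sum_{v\in V^\circ}N_{\hat w}(A_v,B_v)\,g(a_v,b_v)$.
\par
Each row of $\hat w$ has at most $8s$ nonzero entries, so every nonzero term of $\hat W(T)$ has $a_v,b_v\le8s$. Hence $|\hat W(T)|\le\kappa'pn$, where $\kappa'=\max_{a,b\le8s}|g(a,b)|$. Fix an integer $c'>2\kappa'/\eta_s$ and put $\Lambda'=c'pn$. By Lemma~\ref{lem:partition} and~\eqref{eq:blowup}, every optimal tree respects $\pi$, and the last term of~\eqref{eq:blowup} is the same for all trees that respect $\pi$.
\par
If $T$ respects $\pi$, contracting each block to a leaf gives a cluster tree $\bar T$ on $Y$, and every cluster tree on $Y$ arises in this way. Nodes whose clusters lie within a block contribute nothing to $\hat W(T)$, so $\hat W(T)=W(\bar T;w)$. An optimal tree for $M$ therefore yields a maximizer of $W(\,\cdot\,;w)$. The entries of $M$ are nonnegative integers of size $\order(n^2)$, and the theorem follows from Proposition~\ref{prop:packing}.
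\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Admissible Objective Functions for Other Linkages}\label{sec:other}
Negative scaling functions also make admissibility possible for other measures of intercluster similarity. We begin with the minimum and then allow an arbitrary linkage.

\subsection{Min-Type Objective Functions}
In this family, admissibility forces the scaling function to be negative, but imposes no monotonicity.

\begin{proposition}\label{prop:min}
A min-type objective function is admissible if and only if its scaling function is negative and satisfies {\rm (M1)}.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:threshold}, which reduces admissibility to the matrices $J_\pi$. Note that $N_{J_\pi}(A_v,B_v)=1$ exactly when $L(T_v)$ lies inside a block. Under (M1), it follows that
\begin{align}\label{eq:min-value}
\Gamma(T;J_\pi)=\sum_QF(|Q|),
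\end{align}
where $Q$ ranges over the maximal clusters of $T$ that lie inside a block. These clusters partition the blocks.
\par
\noindent[The ``only if'' part:] Every tree generates $M\equiv1$, which gives (M1). Let $\pi=\{A\cup B,\{z\}\}$, where $A$ and $B$ are disjoint and have sizes $a,b\in\natu$. A tree that respects $\pi$ has value $F(a+b)$. A tree with clusters $A$, $A\cup\{z\}$ and $B$ does not respect $\pi$ and has value $F(a)+F(b)$. The second value must be larger, so $g(a,b)<0$.
\par
\noindent[The ``if'' part:] We have $F(a)+F(b)>F(a+b)$ for all $a,b\in\natu$. Hence~\eqref{eq:min-value} is at least $\sum_{P\in\pi}F(|P|)$, with equality exactly when $T$ respects $\pi$.
\end{proof}

\begin{theorem}\label{thm:min-hard}
For every admissible min-type objective function, finding an optimal tree is strongly NP-hard.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:min}, the function $\gamma=-g$ is positive. With this choice in~\eqref{eq:W}, we have $\Gamma(T;w)=-W(T;w)$, so Proposition~\ref{prop:packing} applies.
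\end{proof}

Theorems~\ref{thm:sum}, \ref{thm:max-hard} and~\ref{thm:min-hard} complete the proof of Theorem~\ref{thm:main}.

\subsection{Scaling Functions Admissible for Every Linkage}
By a \emph{linkage} we mean any rule $S$ such that
\[
N_M(A,B)\le S_M(A,B)\le K_M(A,B)
\]
for all $M$ and all disjoint nonempty sets $A,B$. Examples are the mean, the median, the other quantiles and the power means of the similarities between $A$ and $B$. The comparison with $K$ in the next proof is the one that Roch~\cite{Roch} used for $g\equiv-1$.

\begin{theorem}\label{thm:universal}
The objective function~\eqref{eq:Gamma} is admissible for every linkage $S$ if and only if $g$ has the form~\eqref{eq:phi} with $\varphi$ positive, strictly decreasing and strictly convex.
\end{theorem}
\begin{proof}
Write $\Gamma_S$ for the objective function defined by $S$ and $g$.
\par
\noindent[The ``only if'' part:] The admissibility of $\Gamma_K$ gives (M1)--(M3), and that of $\Gamma_N$ shows that $g$ is negative. Now apply Proposition~\ref{prop:negative}.
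\par
\noindent[The ``if'' part:] By Propositions~\ref{prop:AT} and~\ref{prop:negative}, $\Gamma_K$ is admissible and $g$ is negative. In particular, $\Gamma_S(T;M)\ge\Gamma_K(T;M)$ for all $T$ and $M$. If $T$ is a generating tree of $M$, then $M$ is constant on each $A_v\times B_v$, and equality holds. Thus, when $M$ has a generating tree, $\Gamma_S$ takes the value $\min_T\Gamma_K(T;M)$ on all generating trees and a strictly larger value on all other trees.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks}\label{sec:conclusion}
Cohen-Addad et al.~\cite{CKMM} and Ando and Tsukuba~\cite{AT} determined which sum-type and max-type objective functions are admissible. We have determined the complexity of exact minimization for all of them, and for the admissible min-type objective functions as well. In particular, this settles the complexity question of~\cite{AT} for all admissible max-type objective functions.

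Within the admissible max-type family, the scaling functions~\eqref{eq:phi} are singled out in three ways. They are the ones for which single linkage is always optimal, the ones that remain admissible under every change of linkage, and, unless ${\rm P}={\rm NP}$, the ones that can be minimized in polynomial time.

Our results concern exact minimization only, and our reductions use three or four distinct similarities. We do not know whether every hard case remains hard on matrices with entries in $\{0,1\}$, as Dasgupta's function does~\cite{HPT}. It would also be interesting to classify the complexity for all admissible scaling functions of further linkages, such as the power means.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs Deferred from Sections~\ref{sec:max} and~\ref{sec:other}}\label{app:proofs}
We first show that, for the maximum and the minimum, admissibility can be tested on partitions.

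\begin{lemma}\label{lem:threshold}
A max-type or min-type objective function $\Gamma$ is admissible if and only if, for every partition $\pi$ of a finite set, the minimizers of $\Gamma(\,\cdot\,;J_\pi)$ are exactly the trees that respect $\pi$.
\end{lemma}
\begin{proof}
Suppose that $M$ has a generating tree $T^*$ with weight function $h$. For $t\ge0$, call $x$ and $y$ related if $x=y$ or $M(x,y)>t$. The points related to $x$ form the cluster of the highest ancestor $v$ of $x$ with $h(v)>t$, or the set $\{x\}$ if there is no such ancestor. Hence the relation defines a partition $\pi_t$, and $T^*$ respects $\pi_t$.
\par
Conversely, suppose that $T$ respects every $\pi_t$. For distinct $x,y$, we have $M(x,y)>t$ exactly when the cluster of $\lca_T(x,y)$ lies inside a block of $\pi_t$. This condition depends only on the node $\lca_T(x,y)$ and is inherited by its descendants. Hence $T$ is a generating tree of $M$. We have shown that the generating trees of $M$ are exactly the trees that respect every $\pi_t$.
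\par
\noindent[The ``only if'' part:] A tree that respects $\pi$ generates $J_\pi$, with weight $1$ on the nodes whose clusters lie inside a block and weight $0$ on the others. By the above, $J_\pi$ has no other generating trees. The assertion now follows from admissibility.
\par
\noindent[The ``if'' part:] Let $M$ have a generating tree $T^*$. For $S=K$ and for $S=N$, we have $S_{J_{\pi_t}}(A,B)=1$ exactly when $S_M(A,B)>t$. Therefore
\[
\Gamma(T;M)-\Gamma(T^*;M)=\int_0^\infty\bigl(\Gamma(T;J_{\pi_t})-\Gamma(T^*;J_{\pi_t})\bigr)\,dt.
\]
By assumption, the integrand is nonnegative and vanishes exactly when $T$ respects $\pi_t$. Each of the finitely many partitions $\pi_t$ occurs on an interval of positive length. Thus the integral is nonnegative, and it is zero exactly when $T$ is a generating tree of $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:AT}]
The ``if'' part follows from Lemma~\ref{lem:partition}, with $s=|X|$, and Lemma~\ref{lem:threshold}.
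\par
For the ``only if'' part, let $\Gamma$ be admissible. Every tree generates $M\equiv1$, which gives (M1). The expression of~\eqref{eq:excess} as the sum of the numbers~\eqref{eq:ev} uses only (M1), and so does the fact that~\eqref{eq:excess} is zero for trees that respect $\pi$. By Lemma~\ref{lem:threshold}, \eqref{eq:excess} is positive for all other trees.
\par
Take disjoint sets $A,B,C,D$ of sizes $a,b,c\ge1$ and $d\ge0$, and let $\pi=\{A\cup B,C\cup D\}$. Let $T$ be a tree whose root separates $A\cup C$ from $B\cup D$, and in which each nonempty set among $A,B,C,D$ is a cluster. Then $T$ does not respect $\pi$. At each internal node $v$ other than the root, either $I_v=\emptyset$ or $L(T_v)$ lies inside a block. Hence~\eqref{eq:ev} is positive at the root. For $d=0$ and $c=1$ this is (M2), and for $d\ge1$ it is (M3).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
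\end{document}
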